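# When Can an Approximate Model Be Used Optimally in Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator can reduce the number of real samples needed in reinforcement learning. How much of this saving is available to a polynomial-time algorithm? We study the setting of Feng, Yin and Yang: an unknown discounted Markov decision process with $N$ state-action pairs lies within total-variation distance $\beta$ of a known model, and an $\varepsilon$-optimal policy must be learned from a generative model. For a fixed discount factor $\gamma$ and small $\beta$, we show that the answer changes abruptly at $\varepsilon=\Theta(\beta)$. For $\varepsilon\le\beta$, we give a polynomial-time algorithm that is near-optimal for *every* approximate model: up to a factor polylogarithmic in $N$ and $1/\varepsilon$, it matches the best learner for a distance larger by a constant factor. For $C\beta\le\varepsilon\le c\beta/(1-\gamma)^2$ and any $\eta>0$, there are models with which $N^{\eta}$ samples suffice, yet every polynomial-time learner needs $N^{1-\eta}$, unless $\mathsf{NP}=\mathsf{RP}$. Under the randomized exponential time hypothesis, the gap is $\operatorname{polylog}N$ against $N/\operatorname{polylog}N$.

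## 1 Introduction

Reinforcement learning (RL) needs many samples, and real samples are expensive. A common remedy is to consult an approximate model, such as a simulator or a previously solved task.

Feng, Yin and Yang (2019) formalized this idea. The learner is given a Markov decision process (MDP) $\mathcal M_0$ and knows that the true MDP is within total-variation (TV) distance $\beta$ of it. Their algorithm discards the actions whose value gap in $\mathcal M_0$ exceeds about $\beta/(1-\gamma)^2$ and learns among the rest. They also proved a lower bound of the same form for a particular family of models $\mathcal M_0$.

For a general $\mathcal M_0$, it remained unknown how close this or any other efficient algorithm comes to the least possible number of samples, which we denote by $n^*(\mathcal M_0,\beta,\varepsilon)$. This leads to our question:

> *Can an efficient algorithm extract all the help that an approximate model offers?*

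The answer depends on how the target accuracy $\varepsilon$ compares with $\beta$. Put $H=1/(1-\gamma)$, fix $\beta\le 1/(14H^3)$, and let the number $N$ of state-action pairs grow. With $n^*(\mathcal M_0,23\beta,\varepsilon)$ as the benchmark, we prove the following.

| Accuracy | Polynomial-time learners |
|---|---|
| $\varepsilon\le\beta$ | come within a factor $\operatorname{polylog}N$ of the benchmark for every $\mathcal M_0$ |
| $C\beta\le\varepsilon\le c\beta H^2$ | cannot come within a factor $N^{1-\eta}$ for every $\mathcal M_0$, unless $\mathsf{NP}=\mathsf{RP}$ |
| $\varepsilon\ge4\beta H^2$ | need no samples, by the simulation lemma |

Learning from scratch takes $\widetilde O(N)$ samples for fixed parameters, so the gap in the second row is essentially the largest possible. The first row cannot be attained by discarding actions and sampling all the others. We give a model in which every action is potentially optimal and our algorithm still uses only $\operatorname{polylog}N$ samples.

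The threshold arises because a single reward can be wrong by $\beta$. When $\varepsilon\le\beta$, every nearly tied action is a threat by itself. It then suffices to examine one action at a time, and a linear program tells us where to sample. When $\varepsilon\gg\beta$, some deviations matter only if many states deviate in a coordinated way. Deciding whether this can happen is a constraint satisfaction problem.

### 1.1 Related Work

Without a prior model, the minimax sample complexity is $\widetilde\Theta(NH^3/\varepsilon^2)$, and efficient algorithms attain it (Azar et al., 2013; Sidford et al., 2018; Jin et al., 2024). Instance-dependent methods (Zanette et al., 2019; Al Marjani and Proutiere, 2021) improve on this bound but still sample every pair. In our setting $n^*$ can be exponentially smaller than $N$.

Other forms of prior knowledge include models that are wrong at few pairs (Jiang, 2018), predicted action values (Golowich and Moitra, 2022), and simulators used to design exploration (Wagenmaker et al., 2024). Lyu et al. (2025) show that a predicted model of unknown accuracy gives no worst-case gain. To our knowledge, no earlier algorithm is guaranteed to be close to $n^*$ for an arbitrary $\mathcal M_0$.

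Minimizing worst-case regret over an uncertainty set is NP-hard (Xu and Mannor, 2009), even for rectangular sets (Engelen et al., 2026). Boone and Maillard (2025) show that an asymptotic regret lower bound is hard to compute. These results concern optimization problems, whereas we bound the samples used by every efficient learner. Kane et al. (2022) prove a computational-statistical gap under linear function approximation, with exponentially many states. Our MDPs are given explicitly, so planning in them is easy.

Several of our tools are borrowed. Solving a design problem whose value also bounds every learner follows the approach of Fiez et al. (2019). Our truncated constraints resemble knapsack-cover inequalities (Carr et al., 2000). Rolling out through states whose action is already decided is used by Xu et al. (2021). The lower bound uses Label Cover and the hypercube encoding of labels familiar from long codes (Bellare et al., 1998). Its pruning argument is of the kind used for membership-comparable sets (Sivakumar, 1999).

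**Outline.** Section 2 gives the setting and Section 3 states the results. Section 4 presents the analysis, with the proofs in Appendix A. Section 5 discusses the results and Section 6 concludes.

## 2 Preliminary

We write $H=1/(1-\gamma)$ and $\operatorname{sp}(V)=\max V-\min V$. The notation $\widetilde O$ hides factors polylogarithmic in $N$, $H$, $1/\varepsilon$ and $1/\delta$.

**Markov Decision Process.** An MDP $\mathcal M=(\mathcal S,\{\mathcal A^s\},p,r,\gamma)$ has finitely many states and actions, and rewards $r(s,a,s')\in[0,1]$. We assume $|\mathcal S|\ge2$ and $\gamma\ge1/2$. We index the $N$ state-action pairs by $i$ or $j$, and write $\mathcal S'$ for the set of states with more than one action. A policy maps states to actions. It is *$\varepsilon$-optimal* if $V^\pi(s)\ge V^*(s)-\varepsilon$ at every state $s$. The one-step backup is
$$\mathcal T_{\mathcal M}V(i)=\sum_{s'}p(s'|i)\big(r(i,s')+\gamma V(s')\big).$$

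**TV-distance for MDPs.** As in Feng et al. (2019), $\mathcal M\in B(\mathcal M_0,\beta)$ means that $\|p(\cdot|i)-p_0(\cdot|i)\|_1\le\beta$ for all $i$ and $\|r-r_0\|_\infty\le\beta$. Writing the difference of the two backups as $p\cdot(r-r_0)+(p-p_0)\cdot(r_0+\gamma V)$ gives
$$\|\mathcal T_{\mathcal M}V-\mathcal T_{\mathcal M_0}V\|_\infty\le\beta\,(3+\operatorname{sp}(V))/2.\tag{1}$$
This is at most $2\beta H$ when $0\le V\le H$. By contraction we obtain the simulation lemma:
$$\|V^\pi_{\mathcal M}-V^\pi_{\mathcal M_0}\|_\infty\le2\beta H^2,\qquad\|V^*_{\mathcal M}-V^*_{\mathcal M_0}\|_\infty\le2\beta H^2.\tag{2}$$
We write $V_0$ and $Q_0$ for the optimal value functions of $\mathcal M_0$.

**Generative Model.** A sample from pair $i$ is $(s',r(i,s'))$ with $s'\sim p(\cdot|i)$. Learners may choose pairs adaptively. Let $n^*(\mathcal M_0,\beta,\varepsilon)$ be the least $n$ for which some learner draws at most $n$ samples and returns an $\varepsilon$-optimal policy with probability at least $0.9$ on every $\mathcal M\in B(\mathcal M_0,\beta)$. This learner may be tailored to $\mathcal M_0$ and has no time limit.

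**Efficient Learner.** A learner is *efficient* if it takes $(\mathcal M_0,\beta,\varepsilon,\delta)$ as explicit rational input and runs in time polynomial in the input length, $H$ and $1/\varepsilon$. We use the following result.

**Fact 1** (Jin et al., 2024, Theorem 1.1). *In an MDP with $k$ pairs and known mean rewards in $[0,1]$, an $\epsilon$-optimal policy, for $\epsilon\le1$, can be found with probability $1-\delta$ using $\widetilde O(kH^3/\epsilon^2)$ samples and time.*

## 3 Main Results

**Problem 1.** *Is there an efficient learner that, for every $\mathcal M_0$, uses not many more samples than $n^*(\mathcal M_0,O(\beta),\varepsilon)$?*

Our algorithm uses $\mathcal M_0$ to find out which pairs could overturn each decision. Fix a policy $\pi$, and call $j=(s,a)$ *off-policy* if $a\ne\pi(s)$. Its gap in a model $\mathcal M'$ is
$$\Gamma_j(\mathcal M')=V^\pi_{\mathcal M'}(s)-Q^\pi_{\mathcal M'}(s,a).$$
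Let $\mu_i\in\mathbb R^N$ be the expected discounted visit counts in $\mathcal M_0$ when we start with pair $i$ and then follow $\pi$. Put $\nu_j=\mu_{(s,a)}-\mu_{(s,\pi(s))}$. Then $\|\nu_j\|_1\le2H$ and $\nu_j(j)=1$.

The *residual* of $\mathcal M'$ is $\theta(\mathcal M')=\mathcal T_{\mathcal M'}V_0-Q_0$. Lemma 2 will show that $\Gamma_j(\mathcal M')\approx\Gamma_j(\mathcal M_0)-\langle\nu_j,\theta(\mathcal M')\rangle$. Let $\underline\theta_i$ and $\overline\theta_i$ be the least and greatest values of $\theta_i$ over $B(\mathcal M_0,\beta)$. They lie in $[-2\beta H,2\beta H]$. Each is computed by setting the rewards to their extreme values and solving a linear program in $p(\cdot|i)$.

For sampling weights $w\in\mathbb R_{\ge0}^N$, define
$$U_j(w)=\{i:w_i<|\nu_j(i)|/2\},$$
$$G_j(w)=\Gamma_j(\mathcal M_0)-\sum_{i\notin U_j(w)}\nu_j(i)\,\theta_i(\mathcal M')-\sum_{i\in U_j(w)}\max\{\nu_j(i)\underline\theta_i,\ \nu_j(i)\overline\theta_i\}.$$
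Thus $G_j(w)$ uses the true residual on pairs with enough weight and the worst case elsewhere. Given a tolerance $\xi$, Algorithm 1 raises the weights until each off-policy pair is either ruled out or selected as a candidate.

---
**Algorithm 1: Screen$(\mathcal M',\pi)$**

1. Let $J$ be the set of off-policy pairs. Set $I=\emptyset$, $w=0$ and $\omega=\xi/(4\beta H)$.
2. Move every $j\in J$ with $w_j\ge1/2$ from $J$ to $I$.
3. Estimate all $G_j(w)$, $j\in J$, to within $\xi$ (Lemma 3). Delete $j$ from $J$ if its estimate is at least $5\xi$.
4. If $J=\emptyset$, return $I$.
5. Solve the following linear program, set $w\leftarrow w+y$, and go to Step 2:
$$\min_{y\ge0}\|y\|_1\quad\text{subject to}\quad\sum_{i\in U_j(w)}\min\{y_i,|\nu_j(i)|\}\ge\omega\quad\text{for all }j\in J.\tag{3}$$
---

Our bound on the cost of screening requires $\pi$ to be nearly optimal for $\mathcal M'$. We therefore move from $\mathcal M_0$ to the true model $\mathcal M$ in $L=\lceil4\beta H^2/\xi\rceil$ steps. The model $\mathcal M_t$ answers a query with a sample of $\mathcal M$ with probability $t/L$, and with a simulated sample of $\mathcal M_0$ otherwise. Its reward function is the conditional mean of the observed reward. So $\mathcal M_t\in B(\mathcal M_0,\beta)$ and $\mathcal M_L=\mathcal M$.

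---
**Algorithm 2: Transfer by Repeated Screening**

1. Compute an optimal policy $\pi_0$ of $\mathcal M_0$, and set $I_0=\text{Screen}(\mathcal M_0,\pi_0)$.
2. For $t=1,\dots,L$: restrict $\mathcal M_t$ to the pairs of $\pi_{t-1}$ and $I_{t-1}$, learn a $\xi$-optimal policy $\pi_t$ of this restriction (Lemma 1), and set $I_t=\text{Screen}(\mathcal M_t,\pi_t)$.
3. For each $j\in I_L$, estimate $G_j(|\nu_j|)$ for $(\mathcal M,\pi_L)$ to within $\xi$. Let $I^\star$ contain the pairs whose estimate is below $5\xi$.
4. Restrict $\mathcal M$ to the pairs of $\pi_L$ and $I^\star$. Learn and return an $\varepsilon$-optimal policy of this restriction (Lemma 1).
---

**Theorem 1 (Main Result – Upper Bound).** *Let $\max\{\varepsilon,14\beta^2H^3\}\le\xi\le\beta$. Algorithm 2 is efficient. For every $\mathcal M_0$ and every $\mathcal M\in B(\mathcal M_0,\beta)$, with probability at least $1-\delta$ it returns an $\varepsilon$-optimal policy after at most*
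$$\widetilde O\big(H^9/\xi^5\big)\cdot n^*(\mathcal M_0,\ \beta+22\xi,\ \varepsilon)$$
*samples.*

The theorem makes no assumption on the gaps or structure of $\mathcal M_0$, and its bound has no additive term. For fixed $\gamma$ and $\xi$, the factor in front of $n^*$ is polylogarithmic in $N$ and $1/\varepsilon$. At coarser accuracy, no comparable guarantee is possible.

**Theorem 2 (Main Result – Lower Bound).** *There is an absolute constant $C$ with the following property. Fix $\eta\in(0,1)$, an integer $\kappa\ge1$, and rationals $\gamma,\beta,\varepsilon$ with*
$$C\kappa^6\beta\le\varepsilon\le\min\{1,\ \beta H^2/800\},\qquad\kappa\beta H\le1/8.$$
*There is a family $\mathcal F$ of models, with a bounded number of actions per state and arbitrarily large $N$, such that:*

*(a) Every $\mathcal M_0\in\mathcal F$ satisfies $n^*(\mathcal M_0,\kappa\beta,\varepsilon/\kappa)\le N^\eta$.*

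*(b) Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner that draws at most $N^{1-\eta}$ samples returns an $\varepsilon$-optimal policy with probability $0.9$ for all $\mathcal M_0\in\mathcal F$ and $\mathcal M\in B(\mathcal M_0,\beta)$.*

*Suppose further that, for some $a>0$, no randomized algorithm decides satisfiability of formulas of length $\ell$ in time $2^{\ell^a}$. Then there is a family for which (a) holds with $\operatorname{polylog}N$ and (b) holds with $N/\operatorname{polylog}N$.*

The last assumption follows from the randomized exponential time hypothesis. The parameter $\kappa$ shows that the gap is robust: the unrestricted learner wins even with a worse model and a stricter target.

**Corollary 1 (The Threshold).** *Fix $\gamma$, $\varepsilon$ and $\beta\le1/(14H^3)$, and compare learners on $B(\mathcal M_0,\beta)$ with $n^*(\mathcal M_0,23\beta,\varepsilon)$. If $\varepsilon\le\beta$, an efficient learner is within a factor $\operatorname{polylog}N$ for every $\mathcal M_0$. If $23^6C\beta\le\varepsilon\le\beta H^2/800$ and $\eta>0$, none is within a factor $N^{1-\eta}$ for every $\mathcal M_0$, unless $\mathsf{NP}=\mathsf{RP}$.*

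**Corollary 2 (No Efficient Formula).** *For parameters as in Theorem 2, it is NP-hard to distinguish $n^*(\mathcal M_0,\kappa\beta,\varepsilon/\kappa)=0$ from $n^*(\mathcal M_0,\beta,\varepsilon)\ge N^{1-\eta}$.*

In particular, unless $\mathsf P=\mathsf{NP}$, no efficiently computable quantity characterizes the sample complexity for all approximate models and accuracies. This includes any count of near-optimal actions in $\mathcal M_0$.

## 4 Analysis

This section states the lemmas and explains how they fit together. All proofs are in Appendix A.

### 4.1 Proofs of the Upper Bound

Assume the conditions of Theorem 1, and put $n^+=n^*(\mathcal M_0,\beta+22\xi,\varepsilon)$. The first lemma is a routine rollout argument. It lets us ignore states whose action is fixed.

**Lemma 1.** *Suppose an MDP has $k$ pairs at states in $\mathcal S'$, and let $\epsilon\le1$. With probability $1-\delta$, an $\epsilon$-optimal policy can be found in polynomial time using $\widetilde O(kH^4/\epsilon^2)$ samples.*

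The next two lemmas reduce gap estimation to a linear problem.

**Lemma 2.** *Let $\pi$ be $\xi$-optimal for some model in $B(\mathcal M_0,\beta)$. For every $\mathcal M'\in B(\mathcal M_0,\beta)$ and every off-policy $j$,*
$$\big|\Gamma_j(\mathcal M')-\Gamma_j(\mathcal M_0)+\langle\nu_j,\theta(\mathcal M')\rangle\big|\le\xi.$$

**Lemma 3.** *With probability $1-\delta$, all $G_j(w)$ can be estimated to within $\xi$ from $\lceil O(\|w\|_1H^3\xi^{-2}\log(N/\delta))\rceil$ samples of $\mathcal M'$. No sample is needed if $w=0$.*

The key step is to show that the expected sample counts of an optimal learner, on a suitable nearby model, are feasible for (3).

**Lemma 4.** *Let $\pi$ be $\xi$-optimal for $\mathcal M'\in B(\mathcal M_0,\beta)$. Algorithm 1 solves (3) at most $R=16\beta H^2/\xi$ times. If all its estimates are accurate, then:*

*(i) every off-policy $j\notin I$ has $\Gamma_j(\mathcal M')\ge3\xi$;*

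*(ii) each program (3) has value at most $n^+$, so that $\|w\|_1\le Rn^+$ and $|I|\le2Rn^+$.*

Only the last step of Algorithm 2 works at accuracy $\varepsilon$. For small $\varepsilon$, every learner pays a comparable price for the pairs that reach that step.

**Lemma 5.** *Let $\pi$ be $\xi$-optimal for $\mathcal M\in B(\mathcal M_0,\beta)$, and let $I^\star$ be a set of off-policy pairs with $\Gamma_j(\mathcal M)\le7\xi$. If $\varepsilon\le\xi^2/(12H)$, then $n^+\ge|I^\star|\,\xi^3/(108H\varepsilon^2)$.*

### 4.2 Proofs of the Lower Bound

We build $\mathcal M_0$ from many blocks, one for each formula in a list. A block needs samples exactly when its formula is satisfiable. A learner that uses few samples must therefore reveal which formulas may be satisfiable. We use two known results.

**Fact 2** (Label Cover; Arora et al., 1998; Raz, 1998). *For every $\varsigma>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time reduction with the following property. It maps a CNF formula to a bipartite graph without isolated vertices, with a map $f_e:\Sigma\to\Sigma'$ on each edge. A left labeling $a$ and a right labeling $\sigma$ satisfy the edge $e=(u,v)$ if $f_e(a_u)=\sigma_v$. If the formula is satisfiable, some labelings satisfy all edges. Otherwise, no labelings satisfy more than a fraction $\varsigma$.*

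**Fact 3** (Valiant and Vazirani, 1986). *A randomized polynomial-time reduction maps unsatisfiable CNF formulas to unsatisfiable ones. With inverse-polynomial probability, it maps a satisfiable formula to one with exactly one satisfying assignment.*

**Construction of the Hard Case.** Set
$$h=\big\lceil\sqrt{200\varepsilon/\beta}\,\big\rceil,\qquad T=200\kappa,\qquad\Delta=\beta Th/32,\qquad\varsigma=T^{-2}.$$
With $C=2\cdot10^{10}$, the assumptions of Theorem 2 give
$$2\cdot10^6\kappa^3\le h\le H,\quad200\varepsilon\le\beta h^2\le800\varepsilon,\quad\beta h\le\tfrac18,\quad\beta T\le\tfrac1{800},\quad\Delta<1.\tag{4}$$

Given $K$ formulas, $\mathcal M_0$ has $K$ disjoint blocks and one absorbing state $\bot$ with reward $0$. Every pair in a block moves to $\bot$ with probability $1/h$. Otherwise it moves as in the table, which refers to the Label Cover instance of the block's formula. Here $z$ ranges over $\{\pm1\}^{\Sigma'}$.

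| State | Action | Reward | Next state, if not $\bot$ |
|---|---|---|---|
| hub $x$ | safe | $1$ | the state $o$ |
| hub $x$ | risky | $1-\Delta$ | the left end of a uniform edge |
| $o$ | single | $1$ | $(v,z)$, with $v$ the right end of a uniform edge and $z$ uniform |
| left vertex $u$ | $a\in\Sigma$ | $1$ | $(v,z)$, with $e=(u,v)$ a uniform edge at $u$ and $z$ uniform given $z_{f_e(a)}=1$ |
| $(v,z)$ | single | $1$ | $x$ with probability $1/T$, and $(v,z)$ otherwise |

The risky action pays $\Delta$ to tilt the distribution of $z$. A large tilt requires consistent labels. The choice of any one label has little effect unless the risky action is used repeatedly.

**Lemma 6.** *In each block with an unsatisfiable formula, fix the safe action and arbitrary labels. For every $\mathcal M\in B(\mathcal M_0,\kappa\beta)$, this lowers the optimal value of each state by at most $\varepsilon/(2\kappa)$.*

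**Hypotheses of $\mathcal M$.** Suppose the formula of block $k$ is satisfiable, and let $(a,\sigma)$ satisfy all edges. Define $\mathcal M^{(k)}\in B(\mathcal M_0,\beta)$ as follows. At each state $(v,z)$ of block $k$, add $z_{\sigma_v}\beta/2$ to the self-loop probability and subtract it from the probability of $\bot$. Comparing $\mathcal M^{(k)}$ with $\mathcal M_0$ gives the next lemma.

**Lemma 7.** *Suppose a learner returns an $\varepsilon$-optimal policy with probability $0.9$ throughout $B(\mathcal M_0,\beta)$, and the formula of block $k$ is satisfiable. When run on $\mathcal M_0$ itself, the learner draws at least $m=\lceil1/(50\beta^2h)\rceil$ samples from block $k$ with probability at least $0.7$.*

Anyone can simulate $\mathcal M_0$ without knowing a satisfying assignment. Watching where a learner samples thus shortens a list of formulas while keeping its satisfiable member. Repeating this step solves satisfiability.

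## 5 Further Discussion

### 5.1 Potentially Optimal Actions Do Not Determine the Sample Complexity

Fix $H\ge200$ and $\varepsilon\le\beta\le1/(14H^3)$. Take $2K$ absorbing states $y_{l,\pm}$, for $l\le K$, each with reward $1/2$. Add a state $x_c$ for each row $c$ of a $K\times K$ Hadamard matrix. At $x_c$, action $0$ has reward $1/2$ and moves to a uniform absorbing state. Action $1$ has reward $1/2-\beta H/2$ and moves to $y_{l,c_l}$ for a uniform $l$.

Action $0$ is optimal in this model. Action $1$ becomes optimal at $x_c$ if the reward of $y_{l,\pm}$ is changed to $1/2\pm\beta c_l$. So no action can be discarded in advance, and a learner that samples all surviving pairs uses $\Omega(N)$ samples.

Now consider any model within distance $\beta'=23\beta$. Since $r_0(i,\cdot)+\gamma V_0$ is constant, we have $\|\theta\|_\infty\le\beta'$ and $\|V^*-V_0\|_\infty\le\beta'H$. Put
$$\widehat\theta(c)=\frac1{2K}\sum_lc_l\big(\theta_{y_{l,+}}-\theta_{y_{l,-}}\big).$$
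By identity (5) in the appendix, the advantage of action $1$ at $x_c$ is $\gamma H\widehat\theta(c)-\beta H/2$, up to an error of $2\beta'+2\beta'^2H^2\le47\beta$. Hence action $0$ is optimal whenever $\widehat\theta(c)\le\beta/4$.

Parseval's identity gives $\sum_c\widehat\theta(c)^2\le\beta'^2$, so only $O(1)$ rows have $\widehat\theta(c)\ge\beta/8$. By Hoeffding's inequality, $O(\log K)$ samples from random absorbing states estimate every $\widehat\theta(c)$ to within $\beta/16$. Keep both actions where the estimate is at least $3\beta/16$, fix action $0$ elsewhere, and apply Lemma 1.

This shows that $n^*(\mathcal M_0,23\beta,\varepsilon)=O(\log N)$ for fixed $\gamma,\beta,\varepsilon$. By Theorem 1, Algorithm 2 uses $\operatorname{polylog}N$ samples on this model.

### 5.2 Parameter Relations

When $\varepsilon\ll\beta\ll H^{-3}$, we may take $\xi$ to be a small fraction of $\beta$. The benchmark radius in Theorem 1 is then close to $\beta$.

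When $\beta<\varepsilon\le1/(14H^3)$, we can apply Theorem 1 with radius $\varepsilon$, which enlarges the benchmark radius by the factor $23\varepsilon/\beta$. Within its range, Theorem 2 shows that a factor of order $(\varepsilon/\beta)^{1/6}$ is not enough. The required enlargement is therefore polynomial in $\varepsilon/\beta$.

When $\varepsilon=\Theta(\beta H^2)$, Lemma 7 gives $m=\Omega(H^3/\varepsilon^2)$. The cost per block then matches the cost per pair of learning from scratch.

## 6 Conclusion and Future Work

For a sufficiently accurate approximate model, the ratio $\varepsilon/\beta$ decides whether the model can always be used near-optimally in polynomial time. At fine accuracy it can. At coarser accuracy, its entire benefit can be computationally out of reach.

Three limitations remain. The factor $H^9/\xi^5$ is large, and we have not tried to optimize it. Theorem 1 requires $\beta=O(H^{-3})$. Finally, the lower bound uses the requirement that a policy be good from every state, and we do not know the size of the gap for a single initial state.

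## A Proofs of the Main Results

### A.1 Proofs of the Upper Bound

Lemmas 1 and 3 use only that observed rewards lie in $[0,1]$ and have the correct mean. They therefore apply to each $\mathcal M_t$.

**Proof of Lemma 1.** If $k=0$, there is only one policy. Otherwise, define an MDP on $\mathcal S'\cup\{\mathbf 0,\mathbf 1\}$, where $\mathbf 0$ and $\mathbf 1$ are absorbing with rewards $0$ and $1$. Each pair at $\mathcal S'$ keeps its mean reward. To draw its next state, first draw an original next state. Then repeat the following while the current state is an original state outside $\mathcal S'$:

- Sample its only action, obtaining $(s',r)$.
- With probability $\gamma$, move to $s'$. Otherwise, move to $\mathbf 1$ with probability $r$ and to $\mathbf 0$ with probability $1-r$.

Extend $V^\pi$ by $V^\pi(\mathbf 0)=0$ and $V^\pi(\mathbf 1)=H$. By the Bellman equation, each repetition preserves the expectation of $V^\pi$. So every policy has the same values on $\mathcal S'$ in both MDPs.

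Estimate the $k$ mean rewards to within $\epsilon/(4H)$, using $\widetilde O(kH^2/\epsilon^2)$ samples, and apply Fact 1 with accuracy $\epsilon/2$. The result is $\epsilon$-optimal on $\mathcal S'$. Its loss at any other state is the expected discounted loss on first reaching $\mathcal S'$, so that loss is also at most $\epsilon$.

The number of repetitions per transition is dominated by a geometric variable of mean $H$. With high probability, each simulated transition therefore costs $\widetilde O(H)$ samples. We abort if this bound is exceeded. ∎

**Proof of Lemma 2.** Let $p'$ be the transition kernel of $\mathcal M'$, and put $V=V^\pi_{\mathcal M'}$. Adding and subtracting $V_0$ gives
$$Q^\pi_{\mathcal M'}=\mathcal T_{\mathcal M_0}V+\theta(\mathcal M')+\zeta,\qquad\zeta_i=\gamma\,\big(p'(\cdot|i)-p_0(\cdot|i)\big)\cdot(V-V_0).\tag{5}$$
So $Q^\pi_{\mathcal M'}$ is the action-value function of $\pi$ in $\mathcal M_0$ with $\theta(\mathcal M')+\zeta$ added to the rewards. Hence
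$$\Gamma_j(\mathcal M')=\Gamma_j(\mathcal M_0)-\langle\nu_j,\theta(\mathcal M')+\zeta\rangle.$$
Three applications of (2) give $\|V-V_0\|_\infty\le6\beta H^2+\xi\le7\beta H^2$. Thus $|\langle\nu_j,\zeta\rangle|\le2H\cdot7\beta^2H^2\le\xi$. ∎

**Proof of Lemma 3.** Only the sum over $i\notin U_j(w)$ is unknown, and it vanishes if $w=0$. Otherwise put $W=\|w\|_1$. Draw $i$ with probability $w_i/W$, sample $(s',r)$ from it, and set
$$Z_j=\frac{W\nu_j(i)}{w_i}\,\mathbf 1\{i\notin U_j(w)\}\,\big(r+\gamma V_0(s')-Q_0(i)\big).$$
The mean of $Z_j$ is the unknown sum. Outside $U_j(w)$ we have $|\nu_j(i)|\le2w_i$. Therefore $|Z_j|\le2WH$ and $\mathbb EZ_j^2\le2WH^2\|\nu_j\|_1\le4WH^3$. Bernstein's inequality and a union bound over $j$ give the claim. ∎

**Test models.** A *test model* is obtained from a member of $B(\mathcal M_0,\beta)$ by changing each transition distribution by at most $11\xi$ in $\ell_1$, and each reward by at most $11\xi$. Its rewards may leave $[0,1]$.

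The map $r\mapsto(r+11\xi)/(1+22\xi)$ returns these rewards to $[0,1]$ and moves each by at most $11\xi$. It thus sends test models into $B(\mathcal M_0,\beta+22\xi)$. It divides value differences by $1+22\xi$, which is at most $2$ because $\xi\le\beta\le1/(14H^3)$. Consequently, some learner $\mathscr A$ draws at most $n^+$ samples and returns a $2\varepsilon$-optimal policy with probability $0.9$ on every test model.

We also use three elementary facts.

- Changing off-policy pairs does not change $V^\pi$.
- If all gaps $\Gamma_j$ are at least $3\varepsilon$, then $\pi$ is the only $2\varepsilon$-optimal policy.
- If some gap is at most $-3\varepsilon$, then $\pi$ is not $2\varepsilon$-optimal.

**Proof of Lemma 4.** At Step 5, each $j\in J$ has $w_j<1/2$ and $\nu_j(j)=1$, so $j\in U_j(w)$. Since $\omega\le1/4$, setting $y_j=\omega$ for all $j\in J$ is feasible for (3).

Let $\Psi_j=\sum_i\min\{w_i,|\nu_j(i)|\}$, which is at most $2H$. For $i\in U_j(w)$, the update increases the $i$th term by
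$$\min\{y_i,|\nu_j(i)|-w_i\}\ge\tfrac12\min\{y_i,|\nu_j(i)|\}.$$
So each update increases $\Psi_j$ by at least $\omega/2$ for every $j\in J$. Since $J$ only shrinks, there are at most $4H/\omega=R$ updates.

(i) If $j$ is deleted, then $\Gamma_j(\mathcal M_0)-\langle\nu_j,\theta(\mathcal M')\rangle\ge G_j(w)\ge4\xi$. Lemma 2 gives $\Gamma_j(\mathcal M')\ge3\xi$.

(ii) Since $\pi$ is $\xi$-optimal, all gaps in $\mathcal M'$ are at least $-\xi$. Let $\overline{\mathcal M}$ be $\mathcal M'$ with the rewards of all off-policy pairs lowered by $4\xi$. This is a test model whose gaps are at least $3\xi\ge3\varepsilon$. On it, $\mathscr A$ returns $\pi$ with probability at least $0.9$.

Let $n_i$ be the expected number of samples that $\mathscr A$ draws from pair $i$ on $\overline{\mathcal M}$. Then $\sum_in_i\le n^+$, so it suffices to show that $(n_i)$ is feasible for (3).

Fix $j\in J$ at Step 5. It survived Step 3, so $G_j(w)<6\xi$. Write $U=U_j(w)$ and $U'=\{i\in U:n_i<|\nu_j(i)|\}$. Then
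$$\sum_{i\in U}\min\{n_i,|\nu_j(i)|\}=\sum_{i\in U'}n_i+\sum_{i\in U\setminus U'}|\nu_j(i)|.$$
We may assume that the last sum is below $\omega$. In particular, $j\in U'$.

Form $\mathcal M''$ from $\mathcal M'$ by replacing the transitions and rewards of each $i\in U'$ with those that maximize $\nu_j(i)\theta_i$ over the ball. The ball constrains each pair separately, so $\mathcal M''\in B(\mathcal M_0,\beta)$. Since $\overline\theta_i-\underline\theta_i\le4\beta H$, Lemma 2 gives
$$\Gamma_j(\mathcal M'')\le G_j(w)+4\beta H\omega+\xi<8\xi.$$
Now raise the rewards of $j$ by $11\xi$, and lower those of all other off-policy pairs by $4\xi$. The result is a test model with $\Gamma_j<-3\xi$ that agrees with $\overline{\mathcal M}$ outside $U'$.

The event that $\mathscr A$ returns $\pi$ without sampling $U'$ has the same probability in these two test models. In the second, this probability is at most $0.1$. So on $\overline{\mathcal M}$, the learner samples $U'$ with probability at least $0.8$. Hence $\sum_{i\in U'}n_i\ge0.8\ge\omega$, which proves feasibility.

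Summing over the updates gives $\|w\|_1\le Rn^+$. Every $j\in I$ has $w_j\ge1/2$, so $|I|\le2Rn^+$. ∎

**Proof of Lemma 5.** Put $q=\xi/H$. For each $j\in I^\star$, let $F(s')=r(j,s')+\gamma V^\pi_{\mathcal M}(s')\in[0,H]$, and choose distinct states $s_1,s_2$ with $F(s_1)\ge F(s_2)$. Modify pair $j$ in three steps.

1. Replace $p(\cdot|j)$ by the mixture that gives weight $1-2q$ to $p(\cdot|j)$ and weight $q$ to each of $s_1,s_2$.
2. Add $\xi$ to $r(j,s_1)$. The gap was in $[-\xi,7\xi]$, and is now in $[-4\xi,9\xi]$.
3. Add a constant in $[-7\xi,9\xi]$ to all rewards of $j$, so that its gap equals $3\varepsilon$.

Lower the rewards of all other off-policy pairs by $4\xi$. On the resulting test model, $\mathscr A$ returns $\pi$ with probability at least $0.9$. Let $n_j$ be its expected number of samples from $j$ on this model.

Fix $j\in I^\star$. Move probability
$$\alpha=\frac{6\varepsilon}{F(s_1)+\xi-F(s_2)}\le\frac{6\varepsilon}\xi\le\frac q2$$
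from $s_2$ to $s_1$ at this pair. This gives another test model, with $\Gamma_j=-3\varepsilon$. On it, $\mathscr A$ returns $\pi$ with probability at most $0.1$.

The Kullback–Leibler (KL) divergence of one sample from $j$ is at most the $\chi^2$ divergence, which is at most $3\alpha^2/q\le108H\varepsilon^2/\xi^3$. The chain rule and data processing give
$$n_j\cdot108H\varepsilon^2/\xi^3\ge\mathrm{KL}\big(\mathrm{Ber}(0.9)\,\|\,\mathrm{Ber}(0.1)\big)>1.$$
Summing over $j\in I^\star$ proves the lemma. ∎

**Proof of Theorem 1.** Split $\delta$ among the polynomially many calls to Lemmas 1 and 3, and suppose that all of them succeed.

*Correctness.* We show by induction that $\pi_t$ is $\xi$-optimal for $\mathcal M_t$. This holds for $t=0$. If it holds for $t$, Lemma 4(i) shows that every off-policy $(s,a)\notin I_t$ has $V^*(s)-Q^*(s,a)\ge2\xi$ in $\mathcal M_t$.

By (1), the backups of $\mathcal M_t$ and $\mathcal M_{t+1}$ differ by at most $2\beta H/L$. Their optimal action values therefore differ by at most $2\beta H^2/L\le\xi/2$, so $(s,a)$ is not optimal in $\mathcal M_{t+1}$. Thus the restriction in Step 2 preserves the optimal value, which completes the induction.

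In Step 3 we have $U_j(|\nu_j|)=\emptyset$. By Lemma 2, each estimate is within $2\xi$ of $\Gamma_j(\mathcal M)$. Discarded pairs have gap at least $3\xi$ and are not optimal, so Step 4 returns an $\varepsilon$-optimal policy of $\mathcal M$. Pairs in $I^\star$ have gap below $7\xi$.

*Samples.* A restriction to a policy and a set $I$ has at most $2|I|$ pairs at states with a choice. By Lemmas 1, 3 and 4, Steps 1–3 use
$$\widetilde O\big(LR^2H^3/\xi^2+LRH^4/\xi^2\big)\,n^+=\widetilde O(H^9/\xi^5)\,n^+$$
samples. Rounding up costs nothing in order, because $w\neq0$ implies $n^+\ge1$.

Step 4 uses $\widetilde O(|I^\star|H^4/\varepsilon^2)$ samples. If $\varepsilon\le\xi^2/(12H)$, Lemma 5 bounds this by $\widetilde O(H^5/\xi^3)\,n^+$. Otherwise, $|I^\star|\le2Rn^+$ bounds it by $\widetilde O(RH^6/\xi^4)\,n^+$. Both are within the stated bound.

*Time.* Whether or not the estimates are accurate, each screening solves at most $R$ linear programs of polynomial size, each of value at most $N$. The vectors $\nu_j$ are found by solving linear systems. Since $\xi\ge\varepsilon$, the algorithm is efficient. ∎

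### A.2 Proofs of the Lower Bound

Put
$$g=\gamma(1-1/h),\qquad\bar v=1/(1-g),\qquad d=1-g(1-1/T).$$
By (4), we have $1/h\le1-g\le2/h$, $h/2\le\bar v\le h$ and $1\le Td\le2$. In $\mathcal M_0$, every state other than $\bot$ has optimal value $\bar v$.

**Proof of Lemma 6.** Let $V$ and $Q$ be the optimal value functions of $\mathcal M$, and put $b=\kappa\beta h$. Applying (1) to $V_0$ gives $\|V-V_0\|_\infty\le Hb\le h/8$. Applying (1) again, now to $V$, gives
$$Q=\mathcal T_{\mathcal M_0}V+E,\qquad\|E\|_\infty\le b.$$

Consider a block with an unsatisfiable formula, and put $c=1+\gamma V(\bot)/h$. For $y=(v,z)$, the equation above reads $dV(y)=c+gV(x)/T+E_y$. Hence $V(y)=c'+\psi(y)$, where $c'$ is the same for all $y$ in the block and $|\psi(y)|\le Tb$.

Let $e=(u,v)$ be a uniform edge, and let $z$ be uniform and independent of it. Conditioning on $z_\tau=1$ has density $1+z_\tau$. Therefore
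$$V(o)=c+gc'+g\,\mathbb E\,\psi(v,z)+E_o,$$
$$Q(u,a)=c+gc'+g\,\mathbb E\big[(1+z_{f_e(a)})\,\psi(v,z)\mid u\big]+E_{(u,a)}.$$
In particular, the values of any two actions at $u$ differ by at most $2Tb+2b\le4Tb$.

Let $a_u$ be an optimal action at $u$, and put $\lambda_v(\tau)=\Pr[f_e(a_u)=\tau\mid v]$. By Fact 2, $\mathbb E_v\max_\tau\lambda_v(\tau)\le T^{-2}$. The coordinates of $z$ are orthonormal, so the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[z_{f_e(a_u)}\psi(v,z)]\big|\le Tb\;\mathbb E\Big|\sum_\tau\lambda_v(\tau)z_\tau\Big|\le Tb\Big(\mathbb E_v\sum_\tau\lambda_v(\tau)^2\Big)^{1/2}\le b.$$
It follows that $\mathbb EV(u)-V(o)\le3b$. Since $\Delta=6.25b$,
$$Q(x,\text{risky})-Q(x,\text{safe})\le-\Delta+5b<0.$$
So the safe action is optimal in $\mathcal M$.

Let $\pi$ use the fixed actions in the unsatisfiable blocks and optimal actions elsewhere. Its loss is the expected discounted sum of $V(s)-Q(s,\pi(s))$ along a trajectory. This quantity vanishes except at left vertices of unsatisfiable blocks, where it is at most $4Tb$.

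In $\mathcal M_0$, no pair used by $\pi$ leads to such a vertex. In $\mathcal M$, each step therefore leads to one with probability at most $\kappa\beta/2$. By (4), the loss is at most
$$4Tb\,(1+\kappa\beta H/2)\le1000\kappa^2\beta h\le\frac{\beta h^2}{2000\kappa}\le\frac\varepsilon{2\kappa}.$$
This proves the lemma. ∎

**Proof of Lemma 7.** We first show that $\mathcal M_0$ and $\mathcal M^{(k)}$ require different actions at the hub $x$ of block $k$. Put $\rho=\gamma\beta/(2d)$, so that $\gamma\beta T/4\le\rho\le\beta T/2$. In $\mathcal M^{(k)}$, every policy satisfies
$$V^\pi(v,z)=\frac{1+gV^\pi(x)/T}{d\,(1-\rho z_{\sigma_v})}.$$
The same holds in $\mathcal M_0$ with $\rho$ replaced by $0$.

Let $\phi$ be the mean of $1/(1-\rho z_{\sigma_v})$ over the state reached two steps after $x$, given that this state is not $\bot$. In $\mathcal M_0$, put $\phi=1$. Let $\chi=1$ if $\pi(x)$ is risky, and $\chi=0$ otherwise. Then
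$$V^\pi(x)=1-\chi\Delta+g+g^2\phi\,\big(1+gV^\pi(x)/T\big)/d.$$
Using $d\bar v=1+g\bar v/T$ and $\bar v=1+g+g^2\bar v$, we obtain
$$V^\pi(x)-\bar v=\frac{g^2(\phi-1)\bar v-\chi\Delta}{\Lambda(\phi)},\qquad\Lambda(\phi)=1-\frac{g^3\phi}{Td}.\tag{6}$$
Here $\Lambda(1)=(T(1-g)+g-g^3)/(Td)$ lies in $[T/(2h),4T/h]$. Since $2\rho\le\beta T\le T/(8h)$, we have $T/(4h)\le\Lambda(\phi)\le4T/h$ for $1\le\phi\le1+2\rho$. We apply (6) in three cases.

- In $\mathcal M_0$, the risky action loses at least $\Delta h/(4T)=\beta h^2/128$.
- In $\mathcal M^{(k)}$, the risky action with the satisfying labels has $\phi=1/(1-\rho)$. The numerator in (6) is at least $g^2\gamma\beta Th/8-\Delta\ge\beta Th/16$. So $V^\pi(x)\ge\bar v+\beta h^2/64$.
- In $\mathcal M^{(k)}$, the safe action has $\phi=1/(1-\rho^2)\le1+2\rho^2$. So $V^\pi(x)\le\bar v+2\beta^2Th^2\le\bar v+\beta h^2/400$.

Since $\beta h^2\ge200\varepsilon$, every $\varepsilon$-optimal policy is safe at $x$ in $\mathcal M_0$ and risky at $x$ in $\mathcal M^{(k)}$.

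The two models agree outside block $k$. In $\mathcal M^{(k)}$, each modified state has self-loop probability at least $1/2$ and moves to $\bot$ with probability at least $1/(2h)$. By the $\chi^2$ bound, one sample from the block has KL divergence at most $(\beta/2)^2(2+2h)\le\beta^2h$.

Stop the learner just before its $m$th sample from block $k$. The stopped transcripts have KL divergence at most $1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Consider the event that the learner chooses the safe action at $x$ after fewer than $m$ samples from block $k$. It has probability at most $0.1$ in $\mathcal M^{(k)}$, hence at most $0.2$ in $\mathcal M_0$. In $\mathcal M_0$ the safe action is chosen with probability at least $0.9$, and the claim follows. ∎

**Proof of Theorem 2.** There is a constant $D$, depending only on $\kappa$, such that a formula of length at most $\ell$ gives a block with fewer than $\ell^D$ pairs, for $\ell\geq2$. Put $K=\ell^{\lceil2D/\eta\rceil}$. For every sufficiently large $\ell$, let $\mathcal F$ contain the models built from $K$ formulas of length at most $\ell$, of which *at most one is satisfiable*. Then $K\le N\le K\ell^D$ and $\ell^D\le N^{\eta/2}$.

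(a) An unrestricted learner decides each formula by brute force. It fixes the actions in all unsatisfiable blocks as in Lemma 6. At most $\ell^D$ pairs remain at states with a choice. Lemma 1, with accuracy $\varepsilon/(2\kappa)$, returns an $\varepsilon/\kappa$-optimal policy using $\widetilde O(\ell^D\kappa^2H^4/\varepsilon^2)$ samples. This is at most $N^\eta$ for large $\ell$.

(b) Suppose such a learner exists. For large $\ell$, its budget satisfies $N^{1-\eta}\le K/8$. Given $K$ formulas, build $\mathcal M_0$ and run the learner $\Theta(\log\ell)$ times, answering its queries by simulating $\mathcal M_0$. We enforce its time and sample limits on every input. Rational probabilities can be simulated with exponentially small error.

In each run, at most $K/8$ blocks receive $m$ or more samples. Keep the formulas whose blocks do so in at least half of the runs. At most $K/4$ formulas are kept. If exactly one formula is satisfiable, Lemma 7 and Hoeffding's inequality show that it is kept with probability at least $1-1/(10\ell)$.

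Now take a formula of length at most $\ell$ with a unique satisfying assignment. Maintain a list of at most $K/4$ assignments to its first $t$ variables, starting with the empty assignment. To pass from $t$ to $t+1$:

1. Extend each assignment in both possible ways, and substitute it into the formula.
2. Pad the resulting list to length $K$ with unsatisfiable formulas.
3. Apply the procedure above, and retain the assignments whose formulas are kept.

By uniqueness, each list has at most one satisfiable formula, so the resulting model belongs to $\mathcal F$. With probability at least $0.9$, the prefix of the satisfying assignment survives all steps. We then find the assignment by checking the final list.

The total time is polynomial in $K$ and $\ell$, and we accept only after verifying an assignment. Fact 3 now gives $\mathsf{NP}=\mathsf{RP}$.

For the last claim of the theorem, take $K=2^{\lceil\ell^{a'}\rceil}$ with a small constant $a'>0$. Then $\ell^D=\operatorname{polylog}N$ and $K/8\ge N/\operatorname{polylog}N$, and the same proofs apply. Fact 3 increases formula lengths only polynomially. For small enough $a'$, the resulting algorithm therefore violates the assumed time lower bound. ∎

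**Proof of Corollary 1.** The first claim is Theorem 1 with $\xi=\beta$. For the second, apply Theorem 2 with $\kappa=23$ and with $\eta/2$ in place of $\eta$. Its remaining conditions hold because $\beta\le1/(14H^3)$ and a nonempty range for $\varepsilon$ forces $H$ to be large. A learner within a factor $N^{1-\eta}$ of the benchmark would use at most $N^{1-\eta/2}$ samples on $\mathcal F$, which part (b) rules out. ∎

**Proof of Corollary 2.** Build all $K$ blocks from the same formula, with $K$ polynomial in its length as above. If the formula is unsatisfiable, Lemma 6 gives one policy that is $\varepsilon/\kappa$-optimal throughout $B(\mathcal M_0,\kappa\beta)$, so no samples are needed. If it is satisfiable, Lemma 7 applies to every block. Summing the expected sample counts gives $n^*(\mathcal M_0,\beta,\varepsilon)\ge0.7Km\ge N^{1-\eta}$. ∎
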